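# A SHARP CURVATURE THRESHOLD FOR BALL RELAXATION IN THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract** Ball-relaxed CQ algorithms solve the split feasibility problem with multiple output sets when some constraint functions are strongly convex and the others are convex. We study how far this hypothesis can be weakened. Each constraint is given a signed curvature, which may be negative, and the curvatures and linear operators are combined into one number $\delta$. For $\delta\ge0$, a viscosity algorithm converges strongly under a sharp condition on the contraction, with no transversality assumption. We then study the least worst-case residual after $k$ subgradient calls, for individually regular constraints and a starting point whose distance to a solution is small relative to the radii of curvature. For a class of operators that includes identities in infinite dimension and convolutions, this residual has order $1/k$ if $\delta>0$, is $O(k^{-1/2})$ if $\delta=0$, and stays bounded away from zero if $\delta<0$. The lower bounds hold for all randomized algorithms. At $\delta=0$ the exact order is $k^{-1/2}$ for identity operators. It is $k^{-2/3}$ for a single weakly convex output constraint and a surjective operator that is not a multiple of a coisometry.

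**Keywords** Split feasibility problems, ball relaxation, weak convexity, oracle complexity, lower bound.

**MSC(2010)** 47J25, 90C26, 90C60, 65J15.

## 1. Introduction

Let $\mathcal H,\mathcal H_1,\dots,\mathcal H_N$, $N\ge1$, be nonzero real Hilbert spaces, and let $\mathcal F_j:\mathcal H\to\mathcal H_j$ be bounded linear operators, scaled so that $\|\mathcal F_j\|\le1$. Given closed sets $\mathcal C\subseteq\mathcal H$ and $\mathcal Q_j\subseteq\mathcal H_j$, the split feasibility problem with multiple output sets (SFPMOS) of Reich et al. [14] asks for a point of

$$\Omega=\{x\in\mathcal C\mid \mathcal F_jx\in\mathcal Q_j,\ j=1,\dots,N\}.$$

We put $\mathcal H_0=\mathcal H$, $\mathcal F_0=I$ and $\mathcal Q_0=\mathcal C$, and suppose that $\mathcal Q_j=\{y\mid h_j(y)\le0\}$ for $j=0,\dots,N$.

The case $N=1$ is the split feasibility problem (SFP) of Censor and Elfving [4]. Byrne's CQ algorithm [3] solves it for convex sets by metric projections, and Yang [21] replaced the sets by half-spaces. For a function $h$ that is strongly convex with constant $\kappa>0$, Yu et al. [23] used instead the ball

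$$\Big\{z\ \Big|\ h(y)+\langle\eta,z-y\rangle+\frac\kappa2\|z-y\|^2\le0\Big\},\qquad\eta\in\partial h(y).\tag{1.1}$$

Thuy and Nghia [16] carried this relaxation over to the SFPMOS. Their three algorithms assume strong convexity of all the functions, of $h_0$ alone, and of $h_1,\dots,h_N$ alone, respectively. The remaining functions are convex. Each algorithm converges strongly to the solution of

$$u^*=P_\Omega f(u^*),\tag{1.2}$$

where $f$ is a contraction. The conclusion is the same in all three settings, so it does not show what strong convexity contributes.

For $\kappa<0$, the set (1.1) is the complement of a ball, and it contains the level set of a weakly convex function. It is known that strong convexity of one set can offset weak convexity of another. Building on the notions of Vial [17], Balashov and Repovš [1] proved connectedness and stability of the intersection of two such sets. Polyak's convexity principle for small balls [13] is a related phenomenon.

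On the algorithmic side, Drusvyatskiy et al. [6] analyzed alternating projections for two nonconvex sets in finite dimension, under transversality or semialgebraicity. Gibali et al. [9] proved convergence to critical points for nonconvex SFPs. Fatkhullin et al. [8] found global $\varepsilon$-solutions with $\widetilde O(\varepsilon^{-3})$ subgradients when one change of variables makes all the functions convex. Liu and Grimmer [10] obtained the rate $O(1/k)$, using a gauge oracle, when all the sets are strongly convex.

Prompted by the mixed hypotheses of [16], we ask exactly how much curvature the constraints must have jointly. Give $h_j$ a signed curvature $\kappa_j$, in the sense of Section 2, and define

$$\delta=\inf\Big\{\sum_{j=0}^N\kappa_j\|\xi_j\|\,\|\mathcal F_jv\|^2\ \Big|\ \xi_j\in\mathcal H_j,\ \sum_{j=0}^N\mathcal F_j^*\xi_j=0,\ \sum_{j=0}^N\|\xi_j\|=1,\ \|v\|=1\Big\}.\tag{1.3}$$

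For $\delta\ge0$ we construct an algorithm that converges strongly to the solution of (1.2). It needs a condition on $f$ that is vacuous in the convex case. All $N$ output sets may be nonconvex.

We also estimate the least worst-case residual $E_k$ attainable with $k$ subgradient calls. Here we assume that $|\kappa_j|\le1/100$, that a solution lies in the unit ball, and that each constraint separately has two-sided subgradient bounds. Under a multiplicity condition (W) on the operators, used only for the lower bounds, we prove

$$E_k\asymp\frac1k\quad(\delta>0),\qquad E_k=O(k^{-1/2})\quad(\delta=0),\qquad E_k\ge\frac{\delta^2}{128}\quad(\delta<0).\tag{1.4}$$

In this setting, therefore, convexity can be weakened to $\delta\ge0$, and no algorithm has a uniform rate beyond that point. We know of no earlier necessary and sufficient criterion of this kind for several sets and operators.

Section 2 collects the definitions and lemmas. Section 3 gives the algorithms, their analysis and the lower bounds. Section 4 finds the exact order at $\delta=0$ for two families of operators, and Section 5 contains two examples.

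## 2. Preliminaries

Sums over $j$ run from $0$ to $N$. We write $\rightharpoonup$ for weak convergence, $\succeq$ for the order on self-adjoint operators, and $\Delta$ for the unit simplex in $\mathbb R^{N+1}$.

**Definition 2.1.** Let $\kappa\in\mathbb R$. A continuous real function $h$ is *$\kappa$-convex* if $h-\frac\kappa2\|\cdot\|^2$ is convex. Its subdifferential is $\partial h(y)=\partial(h-\frac\kappa2\|\cdot\|^2)(y)+\kappa y$.

From now on $h_j$ is $\kappa_j$-convex and $\bar\kappa=\max_j|\kappa_j|$. Thus $|\delta|\le\bar\kappa$. For $\kappa\ne0$, the sphere that bounds (1.1) has radius $|\kappa|^{-1}(\|\eta\|^2-2\kappa h(y))^{1/2}$. At infeasible points we shall impose the radius condition

$$\kappa_j\big(\|\eta\|^2-2\kappa_jh_j(y)\big)\le\kappa_j,\qquad\eta\in\partial h_j(y).\tag{R}$$

It says that the balls have radius at most $1/\kappa_j$ if $\kappa_j>0$, and that the excluded balls have radius at least $1/|\kappa_j|$ if $\kappa_j<0$. It is vacuous if $\kappa_j=0$. Multiplying a function and its constant by the same positive number leaves (1.1) unchanged, so any such bound on the radii can be put in the form (R).

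Let $\varphi_j=h_j\circ\mathcal F_j$, and let $\Phi=\max\{0,\varphi_0,\dots,\varphi_N\}$ be the residual. For $\lambda\in\mathbb R_+^{N+1}$, put

$$L_\lambda=\sum_j\lambda_j\varphi_j,\qquad T(\lambda)=\sum_j\lambda_j\kappa_j\mathcal F_j^*\mathcal F_j,\qquad\mu(\lambda)=\min\{\mu\ge0\mid T(\lambda)\succeq-\mu I\}.$$

The function $\mu$ is convex, continuous and positively homogeneous. If $\eta_j\in\partial h_j(\mathcal F_jy)$ and $\zeta=\sum_j\lambda_j\mathcal F_j^*\eta_j$, then

$$L_\lambda(y+z)\ge L_\lambda(y)+\langle\zeta,z\rangle+\tfrac12\langle T(\lambda)z,z\rangle\qquad\forall z\in\mathcal H.\tag{2.1}$$

We call such a pair $(\lambda,\eta)$ *active at $y$ with level $s$* if $\varphi_j(y)=s$ whenever $\lambda_j>0$.

For $\xi=(\xi_0,\dots,\xi_N)$, write $|\xi|=(\|\xi_0\|,\dots,\|\xi_N\|)$ and $\mathcal F^*\xi=\sum_j\mathcal F_j^*\xi_j$. Replacing $\xi_0$ by $\xi_0-\mathcal F^*\xi$ gives a tuple $\xi'$ with $\mathcal F^*\xi'=0$, and changes $\|\xi_0\|$ by at most $\|\mathcal F^*\xi\|$. Hence (1.3) gives, for every $\delta'\le\delta$,

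$$T(|\xi|)\succeq\Big(\delta'\sum_j\|\xi_j\|-|\kappa_0-\delta'|\,\|\mathcal F^*\xi\|\Big)I.\tag{2.2}$$

When $\delta\ge0$, let $\nu$ be the least nonnegative number such that $T(|\xi|)\succeq-\nu\|\mathcal F^*\xi\|I$ for all $\xi$. Taking $\delta'=0$ shows that $\nu\le|\kappa_0|$. If all $\kappa_j\ge0$, then $\nu=0$.

**Lemma 2.1.** *Let $(\lambda,\eta)$ be active at $y$ with level $s>0$. Suppose that (R) holds at $\mathcal F_jy$ whenever $\lambda_j>0$. Put $\xi_j=\lambda_j\eta_j$ and $\zeta=\mathcal F^*\xi$. Then*

$$T(\lambda)\succeq T(|\xi|)-2\bar\kappa^2s\Big(\sum_j\lambda_j\Big)I.$$

*In particular, if $\delta\ge0$, then $\mu(\lambda)\le\nu\|\zeta\|+2\bar\kappa^2s\sum_j\lambda_j$.*

**Proof.** Let $\lambda_j>0$. If $\kappa_j>0$, then (R) gives $\|\eta_j\|\le1+\kappa_js$. If $\kappa_j<0$, it gives $\|\eta_j\|^2\ge1-2|\kappa_j|s$, and therefore $\|\eta_j\|\ge1-2|\kappa_j|s$. In every case $\kappa_j\|\eta_j\|\le\kappa_j+2\bar\kappa^2s$. Multiply by $\lambda_j\mathcal F_j^*\mathcal F_j$ and sum. □

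**Lemma 2.2.** *Let $P=\max\{\Phi,t\}+\frac\gamma2\|\cdot-a\|^2$, where $t,\gamma\ge0$. Let $\epsilon,\rho>0$ and $P(x)\le\inf P+\epsilon$. Then there is a point $y$ with $P(y)\le P(x)$ and $\|y-x\|\le\rho$ that has the following property. If $s=\max\{\Phi(y),t\}>0$, then some pair $(\lambda,\eta)$ is active at $y$ with level $s$ and satisfies*

$$\|\zeta+\gamma(y-a)\|\le\epsilon/\rho,\qquad\sum_j\lambda_j\le1.$$

*Moreover, $\sum_j\lambda_j=1$ if $s>t$.*

**Proof.** Ekeland's principle [7] gives a point $y$ that satisfies the first two inequalities and minimizes $P+(\epsilon/\rho)\|\cdot-y\|$. Adding $\frac{\bar\kappa}2\|\cdot-y\|^2$ preserves this minimizer and makes every term of $\max\{t,\varphi_0,\dots,\varphi_N\}$ convex. Now apply the sum, maximum and chain rules for continuous convex functions [2]. □

**Lemma 2.3** (see [19]). *Let $s_k\ge0$ and $s_{k+1}\le(1-a_k)s_k+a_kb_k$, where $a_k\in[0,1]$ and $\sum_ka_k=\infty$. Then $\limsup s_k\le\max\{0,\limsup b_k\}$.*

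## 3. Main results

### 3.1. The proposed algorithms

For strong convergence we assume the following.

**(A1)** $\Omega\ne\emptyset$, and each $\partial h_j$ is bounded on bounded sets.

**(A2)** For some $s_0>0$, condition (R) holds whenever $0<h_j(y)\le s_0$.

**(A3)** $\delta\ge0$, and $f:\mathcal H\to\mathcal H$ is a contraction with coefficient $\tau$ such that $\tau+\nu\Lambda<1$. Here $\Lambda=\sup_{u\in\Omega}\operatorname{dist}(f(u),\Omega)$, and $\nu\Lambda=0$ if $\nu=0$.

**Algorithm 3.1.**

**Initial Step.** Take $\omega\in(\nu\Lambda,1-\tau)$, a bounded positive sequence $\{e_k\}$, and $\{\alpha_k\}\subset(0,1)$ with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Take any $x^0,x^1\in\mathcal H$. For $k\ge1$, carry out the following steps.

**Step 1.** Put $w^k=x^k+\theta_k(x^k-x^{k-1})$, where $\theta_k$ is chosen so that $\|w^k-x^k\|=o(\alpha_k)$. Put $z^k=\alpha_kf(x^k)+(1-\alpha_k)w^k$.

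**Step 2.** Take $\eta_j^k\in\partial h_j(\mathcal F_jz^k)$. Let $\lambda^k$ maximize the strongly concave function

$$G_k(\lambda)=2L_\lambda(z^k)-\Big\|\sum_j\lambda_j\mathcal F_j^*\eta_j^k\Big\|^2-e_k\sum_j\lambda_j^2$$

over the closed convex set $\{\lambda\in\mathbb R^{N+1}_+\mid\mu(\lambda)\le\omega\alpha_k\}$.

**Step 3.** Put $x^{k+1}=z^k-\sum_j\lambda_j^k\mathcal F_j^*\eta_j^k$.

For the rates, fix the operators, curvatures with $\bar\kappa\le1/100$, and a number $M\ge2$. Let $\mathcal P$ be the class of tuples $(h_0,\dots,h_N)$ of $\kappa_j$-convex functions with the following properties.

**(B1)** $\Omega$ contains a point of norm at most $1$.

**(B2)** If $\|y\|\le4$ and $\eta\in\partial h_j(y)$, then $\|\eta\|\le M$. If also $h_j(y)>0$, then $\|\eta\|\ge1/M$ and (R) holds.

Condition (B2) concerns each constraint separately. It says nothing about the angle at which the sets meet.

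In one *call*, an algorithm submits arbitrary points $y_j\in\mathcal H_j$ and receives, for each $j$, the value $h_j(y_j)$ and one subgradient. The algorithm knows $\mathcal F_j$, $\kappa_j$ and $M$, and may be randomized. Define

$$E_k=\inf\ \sup\ \mathbb E\,\Phi(\hat x).$$

The infimum is over algorithms that return a point $\hat x$ after at most $k$ calls. The supremum is over $\mathcal P$ and over subgradient selections.

The second algorithm uses a procedure $\operatorname{Cut}(x,r,t,\varepsilon)$. It makes a call at $(\mathcal F_jx)_j$ and finds $\lambda\in\Delta$ maximizing $L_\lambda(x)-\mu(\lambda)r^2/2$. If the maximum is at most $t$, it returns $x$. Otherwise it replaces $x$ by $x-\varepsilon M^{-2}\sum_j\lambda_j\mathcal F_j^*\eta_j$ and repeats.

The algorithm can exploit an error bound with constants $c\in(0,1]$ and $p\ge2$:

$$\Phi(x)\ge c\,d^{\,p}\quad\text{whenever } d=\operatorname{dist}(x,\Omega)\le2\text{ and }\|x\|+d\le4.\tag{EB}$$

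**Algorithm 3.2.**

**Initial Step.** Take $\varepsilon\in(0,1]$ and an integer $m\ge0$, with $m=0$ unless (EB) is known to hold. Put $x=0$.

**Step 1.** For $i=0,\dots,m-1$, put $r=2^{-i}$ and $t=\frac c2(r/8)^p$, and replace $x$ by $\operatorname{Cut}(x,r,t,t)$.

**Step 2.** Put $r_i=2^{-m}4^{-i}$, $\varepsilon_i=2^{-i}\varepsilon$, $t_0=\varepsilon$ and $t_{i+1}=(1+r_i^2)t_i+\varepsilon_{i+1}$. For $i=0,1,\dots$, replace $x$ by $\operatorname{Cut}(x,r_i,t_i,\varepsilon_i)$. Return $x$ after the first stage with $r_i^2\le\varepsilon$.

**Remark 3.1.** Step 1 of Algorithm 3.1 uses Moudafi's viscosity term [11] and inertia as in [16]. Aggregating constraints is the idea of surrogate methods [20], and restricting the weights by an operator inequality follows Shor [15]. Restarting under an error bound is standard in convex minimization [22].

Evaluating $\mu$ requires spectral information in general, and this work is not counted as a call. If all $\kappa_j\ge0$, then $\mu=0$. If all $\mathcal F_j=I$, then $\mu(\lambda)=\max\{0,-\sum_j\lambda_j\kappa_j\}$.

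### 3.2. Convergence analysis

The first lemma supplies approximate multipliers without a constraint qualification. Its inequality (3.2) is the usual normal inequality for proximally smooth sets [5].

**Lemma 3.1.** *Assume (A1), (A2) and $\delta\ge0$. Let $\nu\operatorname{dist}(a,\Omega)<\omega<1$. Then $a$ has a unique nearest point $u\in\Omega$. For each bounded set $B$ and each $\epsilon>0$, there is $\lambda\ge0$ with $\mu(\lambda)\le\omega$ such that*

$$L_\lambda(z)\ge\langle a-u,z-u\rangle-\frac\omega2\|z-u\|^2-\epsilon\qquad\forall z\in B.\tag{3.1}$$

*Consequently,*

$$\langle a-u,z-u\rangle\le\frac\omega2\|z-u\|^2\qquad\forall z\in\Omega.\tag{3.2}$$

**Proof.** The function $V(n)=\inf(n\Phi+\frac12\|\cdot-a\|^2)$, $n>0$, is nondecreasing. It has a limit $V_\infty\le\frac12\operatorname{dist}(a,\Omega)^2$.

Apply Lemma 2.2 with $t=\epsilon=n^{-2}$, $\gamma=1/n$ and $\rho=1$, and multiply the weights by $n$. We obtain $y_n$ and a pair $(\lambda^n,\eta^n)$, active with level $s_n=\max\{\Phi(y_n),n^{-2}\}$, such that

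$$ns_n+\tfrac12\|y_n-a\|^2\le V(n)+\frac2n,\qquad\|\zeta_n+y_n-a\|\le\frac1n,\qquad\sum_j\lambda_j^n\le n.$$

Since $V(n/2)\le\frac n2s_n+\frac12\|y_n-a\|^2$, we have

$$\tfrac n2s_n\le V(n)-V(n/2)+2/n\to0.$$

It follows that $\frac12\|y_n-a\|^2\to V_\infty$. For large $n$, Lemma 2.1 gives $\mu(\lambda^n)\le\nu\|\zeta_n\|+2\bar\kappa^2ns_n\le\omega$. By (2.1), for all $z$,

$$L_{\lambda^n}(z)\ge\langle a-y_n,z-y_n\rangle-\frac\omega2\|z-y_n\|^2-\frac1n\|z-y_n\|.\tag{3.3}$$

Take $z=y_m$ with $m\ge n$. The left side is at most $ms_m$, which tends to zero. Also,

$$2\langle a-y_n,y_m-y_n\rangle=\|y_n-a\|^2-\|y_m-a\|^2+\|y_m-y_n\|^2.$$

Thus $(1-\omega)\|y_m-y_n\|^2\to0$. Since $\Phi(y_n)\to0$, the sequence converges to a point $u\in\Omega$.

Now (3.3), with $n$ large, gives (3.1), and (3.2) follows. Finally, (3.2) yields $\|z-a\|^2\ge\|u-a\|^2+(1-\omega)\|z-u\|^2$ for $z\in\Omega$. Hence $u$ is the unique nearest point. □

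**Theorem 3.1.** *Under (A1)–(A3), equation (1.2) has a unique solution $u^*\in\Omega$, and the sequence generated by Algorithm 3.1 converges strongly to it.*

**Proof.** Let $a,a'\in f(\Omega)$ have nearest points $u,u'$. Adding the two inequalities (3.2) gives $(1-\omega)\|u-u'\|^2\le\langle a-a',u-u'\rangle$. So $P_\Omega f$ is a contraction of the closed set $\Omega$, with coefficient $\tau/(1-\omega)<1$. Let $u^*$ be its fixed point, and put $q=f(u^*)-u^*$.

**Claim 1.** *The sequence $\{x^k\}$ is bounded.*

Expand Step 3 and use (2.1), together with $L_{\lambda^k}(u^*)\le0$. This gives

$$\|x^{k+1}-u^*\|^2\le(1+\omega\alpha_k)\|z^k-u^*\|^2-G_k(\lambda^k).\tag{3.4}$$

Here $G_k(\lambda^k)\ge G_k(0)=0$. By Step 1, there is a constant $K$ with

$$\|z^k-u^*\|\le(1-(1-\tau)\alpha_k)\|x^k-u^*\|+K\alpha_k.$$

Therefore $\|x^{k+1}-u^*\|\le(1-(1-\tau-\omega/2)\alpha_k)\|x^k-u^*\|+2K\alpha_k$, which proves the claim.

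**Claim 2.** *$x^k\to u^*$.*

By Claim 1, $z^k=x^k+\alpha_k(f(x^k)-x^k)+o(\alpha_k)$. Hence

$$\|z^k-u^*\|^2\le(1-2(1-\tau)\alpha_k)\|x^k-u^*\|^2+2\alpha_k\langle q,x^k-u^*\rangle+o(\alpha_k).$$

Fix $\epsilon>0$. Take $\lambda$ from Lemma 3.1 with $a=f(u^*)$ and $B=\{z^k\mid k\ge1\}$. The vector $\alpha_k\lambda$ is admissible in Step 2, and the $\eta_j^k$ are bounded. Thus

$$G_k(\lambda^k)\ge G_k(\alpha_k\lambda)\ge2\alpha_k\langle q,z^k-u^*\rangle-\omega\alpha_k\|z^k-u^*\|^2-2\epsilon\alpha_k-O(\alpha_k^2).$$

Substitute both estimates into (3.4). Since $z^k-x^k=O(\alpha_k)$, the terms containing $q$ cancel up to $O(\alpha_k^2)$, and

$$\|x^{k+1}-u^*\|^2\le\big(1-2(1-\tau-\omega)\alpha_k\big)\|x^k-u^*\|^2+2\epsilon\alpha_k+o(\alpha_k).$$

Lemma 2.3 gives $\limsup\|x^k-u^*\|^2\le\epsilon/(1-\tau-\omega)$. Let $\epsilon\to0$. □

We turn to Algorithm 3.2. The procedure $\operatorname{Cut}$ solves only a relaxed problem. The next lemma shows that, for $\delta\ge0$, its output locates an almost feasible point in a ball four times smaller.

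**Lemma 3.2.** *Consider an instance in $\mathcal P$, with $\delta\ge0$. Let $0<r\le1$, $0<\varepsilon\le t$ and $\|x\|+4r\le4$. Suppose that $\|u-x\|\le r$ and $\Phi(u)\le t-\varepsilon$. Then $\operatorname{Cut}(x,r,t,\varepsilon)$ makes at most $1+M^2r^2/\varepsilon^2$ calls. Its output $x'$ satisfies $\|x'-u\|\le r$ and $\Phi(x')\le t+r^2$. Moreover, some point $y$ satisfies*

$$\|y-x'\|\le r/4,\qquad\Phi(y)\le(1+r^2)t.$$

**Proof.** Suppose that the procedure moves from a point $z$ with $\|z-u\|\le r$. By (2.1),

$$t-\varepsilon\ge L_\lambda(u)\ge L_\lambda(z)+\langle\zeta,u-z\rangle-\mu(\lambda)r^2/2>t+\langle\zeta,u-z\rangle.$$

Since $\|\zeta\|\le M$, the move decreases $\|z-u\|^2$ by at least $\varepsilon^2/M^2$. This proves the bounds on the number of calls and on $\|x'-u\|$. The stopping test and homogeneity give

$$L_\lambda(x')\le t\sum_j\lambda_j+\mu(\lambda)r^2/2\qquad\forall\lambda\ge0.\tag{3.5}$$

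Taking the vertices of $\Delta$ shows that $\Phi(x')\le t+r^2$.

Now let $P=\max\{\Phi,t\}+\frac t2\|\cdot-x'\|^2$, so that $P(u)\le t+tr^2/2$. For each $\epsilon>0$, Lemma 2.2 gives $y$ and a pair $(\lambda,\eta)$, active with level $s=\max\{\Phi(y),t\}$, such that

$$s+\frac{td^2}2\le t+\frac{tr^2}2+\epsilon,\qquad\|\zeta-t(x'-y)\|\le\epsilon,$$

where $d=\|y-x'\|$. Since $s\ge t$, we have $d\le r+o(1)$ as $\epsilon\to0$. For small $\epsilon$ we also have $\|y\|\le4$ and $s\le(1+r^2)t\le2t$. Lemma 2.1 then gives

$$\mu(\lambda)\le(\bar\kappa+4\bar\kappa^2)t+o(1)\le t/50.$$

By (2.1), $L_\lambda(x')\ge s\sum_j\lambda_j+td^2-\epsilon d-\mu(\lambda)d^2/2$. Comparison with (3.5) yields

$$td^2\le\mu(\lambda)\frac{r^2+d^2}2+\epsilon d\le\frac{tr^2}{50}+o(1).$$

Hence $d\le r/4$ for small $\epsilon$. □

**Lemma 3.3.** *If $\delta>0$, then every instance in $\mathcal P$ satisfies (EB) with $p=2$ and $c=\delta/(36M)$.*

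**Proof.** Let $x$ and $d>0$ be as in (EB). Apply Lemma 2.2 to $P=\Phi$, with $\epsilon=\Phi(x)$ and $\rho=d/2$. The resulting point $y$ is not in $\Omega$. So there is a pair $(\lambda,\eta)$ with $\lambda\in\Delta$ that is active at $y$ with level $s=\Phi(y)>0$.

Put $\xi_j=\lambda_j\eta_j$. Choose $u\in\Omega$ with $\|u-x\|\le3d/2$, and put $z=u-y$. Then

$$\|\zeta\|\le\frac{2\Phi(x)}d,\qquad\frac d2\le\|z\|\le2d,\qquad\frac1M\le\sum_j\|\xi_j\|\le M.\tag{3.6}$$

By (2.1) and Lemma 2.1,

$$0\ge L_\lambda(u)\ge s(1-\bar\kappa^2\|z\|^2)-4\Phi(x)+\tfrac12\langle T(|\xi|)z,z\rangle.$$

As $\bar\kappa\|z\|\le1$, we obtain

$$\langle T(|\xi|)z,z\rangle\le8\Phi(x).\tag{3.7}$$

The sign of $\delta$ has not been used so far. Now (2.2) gives

$$\frac{\delta d^2}{4M}\le8\Phi(x)+2\bar\kappa\|\zeta\|\|z\|^2\le9\Phi(x).\qquad\square$$

**Theorem 3.2.** *Let $\delta\ge0$. On $\mathcal P$, Algorithm 3.2 with $m=0$ returns a point with $\Phi\le6\varepsilon$ after $O(M^2\varepsilon^{-2})$ calls. Under (EB), a suitable $m$ gives the same accuracy after $O_p(M^2c^{-2/p}\varepsilon^{2/p-2})$ calls. In particular,*

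$$E_k\le K\min\Big\{\frac1{\sqrt k},\frac1{\delta k}\Big\}\qquad(k\ge1),$$

*where $K$ depends only on $M$ and $1/0=\infty$.*

**Proof.** A stage of radius $r$ moves $x$ by at most $2r$, and the next radius is at most $r/2$. So the condition $\|x\|+4r\le4$ passes from each stage to the next.

Suppose that a stage of Step 1 starts within distance $r$ of a point of $\Omega$, as the first one does. Lemma 3.2 gives $y$ with $\Phi(y)\le c(r/8)^p$. We have $\operatorname{dist}(y,\Omega)\le5r/4$ and $\|y\|\le4-7r/4$. Thus (EB) applies and gives $\operatorname{dist}(y,\Omega)\le r/8$. The next stage therefore starts within distance $r/2$ of a point of $\Omega$.

In Step 2, Lemma 3.2 shows inductively that stage $i$ starts within distance $r_i$ of a point with $\Phi\le t_i-\varepsilon_i$. Since $t_i\le2\varepsilon\prod_{l\ge0}(1+16^{-l})\le5\varepsilon$, the output has $\Phi\le6\varepsilon$.

Summing geometric series, Step 1 makes $O_p(M^2c^{-2}2^{m(2p-2)})$ calls and Step 2 makes at most $1+3M^24^{-m}\varepsilon^{-2}$. If $\varepsilon\le c$, choose $m$ with $(\varepsilon/c)^{1/p}\le2^{-m}<2(\varepsilon/c)^{1/p}$. Otherwise choose $m=0$, in which case Step 1 is empty. This gives the stated counts.

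The bound on $E_k$ follows from these counts and Lemma 3.3. For small $k$ we use the trivial bound $\Phi(0)\le M+1$. □

### 3.3. Lower bounds

We use the following condition on the operators.

**(W)** For every $v\in\mathcal H$ there is a sequence $v^{(n)}\rightharpoonup0$ with $\|\mathcal F_jv^{(n)}\|=\|\mathcal F_jv\|$ for all $n$ and all $j=0,\dots,N$.

It holds for identity operators in infinite dimension. It also holds for convolution operators on $L^2(\mathbb R^d)$ or $\ell^2(\mathbb Z^d)$, by translating $v$.

The next lemma inserts the maximum function of Nemirovsky and Yudin [12] into one constraint while preserving (R). Randomized algorithms are handled by nearly orthogonal hidden directions, as in [18].

**Lemma 3.4.** *Assume (W). Let $\mathcal F^*\xi=0$, $\sum_j\|\xi_j\|=1$ and $\|v\|\le1/2$. Put $a_j=\|\mathcal F_jv\|^2$, and fix $\ell$ with $a_\ell>0$. Let $b_j=(1-\kappa_j^2a_j)^{1/2}$, except that $b_\ell=(\frac34-\kappa_\ell^2a_\ell)^{1/2}$ if $\kappa_\ell>0$. Put $\lambda_j=\|\xi_j\|/b_j$. If $T(\lambda)\succeq0$, then*

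$$8E_k\ge\frac{\lambda_\ell\|\mathcal F_\ell v\|}{\sqrt{k+1}}-\langle T(\lambda)v,v\rangle.$$

**Proof.** Fix an algorithm, which we may suppose makes exactly $k$ calls. Let $m=k+1$ and $\vartheta\in(0,1)$. Choose unit vectors $n_j$ with $\xi_j=\|\xi_j\|n_j$, and put

$$\tilde b_j=(b_j^2-2\kappa_j\vartheta)^{1/2}\in[0.8,1.1],\qquad\tilde\lambda_j=\|\xi_j\|/\tilde b_j.$$

Then $\sum_j\tilde\lambda_j\le2$. Also $\kappa_j\tilde\lambda_j\ge\kappa_j\lambda_j$, so $T(\tilde\lambda)\succeq0$. Define

$$q_j(y)=\tilde b_j\langle n_j,y\rangle+\frac{\kappa_j}2(\|y\|^2-a_j)-\frac\vartheta2.\tag{3.8}$$

We shall select terms $v_1,\dots,v_m$ of the sequence in (W). Let $g_i$ be the orthogonal projection of $\mathcal F_\ell v_i/\sqrt{a_\ell}$ onto $n_\ell^\perp$, so that $\|g_i\|\le1$. Put $h_j=q_j$ for $j\ne\ell$, and

$$h_\ell(y)=q_\ell(y)+\frac12\sqrt{\frac{a_\ell}m}+\frac12\max_{1\le i\le m}\Big(\langle g_i,y\rangle-\frac{i\vartheta}m\Big).$$

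The oracle uses the least maximizing index.

**Claim 1.** *Condition (B2) holds.*

Each $h_j$ is $\kappa_j$-convex. Every subgradient at $y$ has the form $\eta=g+\kappa_jy$, where

$$h_j(y)=\langle g,y\rangle+\frac{\kappa_j}2\|y\|^2+s,\qquad s\ge-\frac{\kappa_ja_j}2-\vartheta.$$

Here $g=\tilde b_jn_j$, plus an orthogonal vector of norm at most $1/2$ when $j=\ell$. Thus

$$\|\eta\|^2-2\kappa_jh_j(y)=\|g\|^2-2\kappa_js.$$

By the choice of $\tilde b_j$, this is at most $1$ if $\kappa_j>0$ and at least $1$ if $\kappa_j<0$. So (R) holds everywhere. For $\|y\|\le4$ we have $\frac12\le\langle\eta,n_j\rangle\le\|\eta\|\le2$.

**Claim 2.** *Condition (B1) holds if each $v_i$ is selected late enough in the sequence.*

Late selection makes all the products $\langle n_j,\mathcal F_jv_i\rangle$ and $\langle\mathcal F_jv_i,\mathcal F_jv_l\rangle$, $l<i$, as small as we wish. Put $u=-m^{-1/2}\sum_iv_i$. Up to arbitrarily small errors,

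$$\|\mathcal F_ju\|^2=a_j,\qquad\langle n_j,\mathcal F_ju\rangle=0,\qquad\langle g_i,\mathcal F_\ell u\rangle=-\sqrt{a_\ell/m}.$$

Hence $\|u\|\le1$, and the term $-\vartheta/2$ in (3.8) ensures that $u\in\Omega$.

**Claim 3.** *The selection can be made so that $|\langle g_m,\mathcal F_\ell\hat x\rangle|\le\vartheta$ with probability at least $1/2$.*

Simulate the algorithm, answering call $i$ with the maximum restricted to its first $i$ terms. Let $y^i$ be the point submitted to $h_\ell$ in call $i$, and let $y^m=\mathcal F_\ell\hat x$. The random points $y^1,\dots,y^l$ are defined once $v_1,\dots,v_{l-1}$ are fixed. The candidates for $g_l$ tend weakly to zero. So every sufficiently late choice of $v_l$ ensures that

$$|\langle g_l,y^i\rangle|<\frac{\vartheta}{2m}\qquad\text{for all }i\le l$$

with probability at least $1-1/(2m)$.

With probability at least $1/2$, these inequalities hold for every $l$. In that event, at $y^i$ each term with index greater than $i$ is strictly smaller than term $i$. The simulation then agrees with the actual run, which proves the claim.

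The terms containing $n_j$ cancel in $L_{\tilde\lambda}$, because $\mathcal F^*\xi=0$. On the event in Claim 3, the inequality $T(\tilde\lambda)\succeq0$ therefore gives

$$2\Phi(\hat x)\ge L_{\tilde\lambda}(\hat x)\ge\frac{\tilde\lambda_\ell}2\sqrt{\frac{a_\ell}m}-\frac12\langle T(\tilde\lambda)v,v\rangle-3\vartheta.$$

Take expectations, using $\Phi\ge0$, and let $\vartheta\to0$. □

**Theorem 3.3.** *Assume (W).*

(1) *If $\delta>0$, then $E_k\ge c_0/k$ for all $k\ge1$, where $c_0>0$ depends on the operators and curvatures.*

(2) *If $\delta<0$, then $E_k\ge\delta^2/128$ for all $k$. This remains true for instances whose functions have Lipschitz gradients.*

**Proof.** **Case 1** ($\delta>0$). Take any $\xi$ and unit vector $v^0$ admissible in (1.3). Since $\langle T(|\xi|)v^0,v^0\rangle>0$, some $\ell$ has $A=\|\xi_\ell\|\|\mathcal F_\ell v^0\|>0$.

Apply Lemma 3.4 with $v=\rho v^0$, where $\rho^2\le\delta$. We have $\lambda_j\ge\|\xi_j\|$ for all $j$, and $\lambda_j\le(1+\rho^2)\|\xi_j\|$ when $\kappa_j<0$. Thus $T(\lambda)\succeq(\delta-\rho^2)I\succeq0$, and

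$$8E_k\ge\frac{A\rho}{\sqrt{k+1}}-\rho^2.$$

Choose $\rho=\min\{A/2,\sqrt\delta\}/\sqrt{k+1}$.

**Case 2** ($\delta<0$). Take admissible $\xi$ and $v^0$ with $\langle T(|\xi|)v^0,v^0\rangle\le\delta/2$. Put $\rho^2=|\delta|/4$ and $v=\rho v^0$. Let $a_j$, $n_j$ and $\vartheta$ be as in Lemma 3.4 and its proof.

If $\kappa_j\ge0$, let $h_j$ be given by (3.8) with $\tilde b_j^2=1-\kappa_j^2a_j-2\kappa_j\vartheta$. If $\kappa_j<0$, put $\tilde b_j=1$ and

$$h_j(y)=\langle n_j,y\rangle+\frac{\kappa_j}2\Big(\max\{0,\langle g_j,y\rangle-\vartheta\}^2-a_j\Big)-\frac\vartheta2.$$

Here $g_j$ is the projection of $\mathcal F_ju/\sqrt{a_j}$ onto $n_j^\perp$, and $u$ is a late term of the sequence in (W). We put $g_j=0$ if $a_j=0$.

For $\kappa_j<0$, the gradient of $h_j$ is $|\kappa_j|$-Lipschitz, so $h_j$ is $\kappa_j$-convex. Its norm lies in $[1,2]$ when $\|y\|\le4$, which gives (B2). The other indices are covered by Claim 1 of Lemma 3.4.

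Since $a_j\le1/4$, we have $\max\{0,\sqrt{a_j}-\vartheta\}^2\ge a_j-\vartheta$. Thus $\varphi_j(u)\le(\bar\kappa-1)\vartheta/2+o(1)<0$ for late $u$, and (B1) holds.

Simulate a given algorithm with every $g_j$ replaced by zero. For late $u$, with probability at least $1/2$, all the submitted points $y_j$ and the points $\mathcal F_j\hat x$ have inner product less than $\vartheta$ with the corresponding $g_j$. The actual run then agrees with the simulation. With $\tilde\lambda_j=\|\xi_j\|/\tilde b_j$, we get

$$2\Phi(\hat x)\ge L_{\tilde\lambda}(\hat x)\ge-\tfrac12\langle T(\tilde\lambda)v,v\rangle-\vartheta.$$

As $\vartheta\to0$, each $\tilde\lambda_j$ tends to a number $\lambda_j$ between $\|\xi_j\|$ and $(1+\rho^2)\|\xi_j\|$. Hence

$$\langle T(\lambda)v,v\rangle\le\frac{\delta\rho^2}2+\rho^4=-\frac{\delta^2}{16}.$$

Taking expectations gives $E_k\ge\delta^2/128$. □

Theorems 3.2 and 3.3 together prove (1.4).

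## 4. Corollaries

For identity operators, only the two smallest curvatures matter.

**Corollary 4.1.** *Let $\mathcal H$ be infinite-dimensional and let all $\mathcal F_j=I$. Then*

$$\delta=\tfrac12\min_{i\ne j}(\kappa_i+\kappa_j).$$

*On $\mathcal P$, we have $E_k\to0$ if and only if $\delta\ge0$. In that case*

$$E_k\asymp\min\Big\{\frac1{\sqrt k},\frac1{\delta k}\Big\},$$

*with constants depending only on $M$.*

**Proof.** Let $\kappa_\ell\le\kappa_i$ be the two smallest curvatures. An admissible $\xi$ in (1.3) has $\|\xi_\ell\|\le1/2$ by the triangle inequality. So $\sum_j\kappa_j\|\xi_j\|\ge(\kappa_\ell+\kappa_i)/2$. Equality holds when $\xi_i=-\xi_\ell$ has norm $1/2$.

By Theorems 3.2 and 3.3, only the lower bound for $\delta\ge0$ remains. Use this $\xi$ in Lemma 3.4, with $\|v\|=\rho\le1/2$. We claim that $\delta I\preceq T(\lambda)\preceq2\delta I$.

If $\kappa_\ell>0$, this follows from $1\le1/b_j\le2$. Otherwise,

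$$T(\lambda)=\tfrac12\big(\psi(\kappa_i)-\psi(-\kappa_\ell)\big)I,\qquad\psi(t)=t(1-\rho^2t^2)^{-1/2},$$

and $1\le\psi'\le2$ on $[0,\bar\kappa]$.

Therefore $8E_k\ge\rho/(2\sqrt{k+1})-2\delta\rho^2$. Choose $\rho=\min\{1/2,\,1/(8\delta\sqrt{k+1})\}$. □

**Remark 4.1.** For identity operators and the class $\mathcal P$, this separates the three settings of [16]. If all the output constraints are strongly convex, the optimal order is $1/k$ whether $h_0$ is strongly convex or merely convex. If only $h_0$ is strongly convex, the order is $1/k$ for $N=1$ but $1/\sqrt k$ for every $N\ge2$.

For the SFP, the operator can change the exponent at the threshold.

**Corollary 4.2.** *Let $N=1$ and $\kappa_0>0>\kappa_1$. Suppose that (W) holds, that $F=\mathcal F_1$ has norm $1$, and that $\sigma=\inf_{\|n\|=1}\|F^*n\|>0$. Then, on $\mathcal P$,*

$$E_k\asymp\begin{cases}k^{-1},&|\kappa_1|<\sigma\kappa_0,\\ k^{-2/3},&|\kappa_1|=\sigma\kappa_0,\ \sigma<1,\\ k^{-1/2},&|\kappa_1|=\sigma\kappa_0,\ \sigma=1,\\ 1,&|\kappa_1|>\sigma\kappa_0,\end{cases}$$

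*with constants independent of $k$.*

**Proof.** The admissible tuples in (1.3) are $\xi=(-F^*n,n)/(1+\chi)$, where $\|n\|=1$ and $\chi=\|F^*n\|$. Hence $\delta=(\sigma\kappa_0+\kappa_1)/(1+\sigma)$. The first and last cases follow from (1.4) and $E_k\le M+1$. From now on let $\kappa_1=-\sigma\kappa_0$.

**Claim 1.** *The lower bounds hold.*

Apply Lemma 3.4 with this $\xi$, with $\ell=1$, and with $\|v\|=\rho$. Since $b_0\le b_1$ and $\chi\ge\sigma$,

$$T(\lambda)=\frac{\kappa_0}{1+\chi}\Big(\frac\chi{b_0}I-\frac\sigma{b_1}F^*F\Big)\succeq0.$$

Choose $n$ and $v$ so that $\chi\to\sigma$ and $\|Fv\|\to\rho$. Then $\langle T(\lambda)v,v\rangle$ tends to

$$\frac{\sigma\kappa_0\rho^2}{1+\sigma}\Big((1-\kappa_0^2\rho^2)^{-1/2}-(1-\sigma^2\kappa_0^2\rho^2)^{-1/2}\Big)\le(1-\sigma^2)\rho^4.$$

As $\lambda_1\ge1/2$, we obtain

$$8E_k\ge\frac{\rho}{2\sqrt{k+1}}-(1-\sigma^2)\rho^4.$$

Take $\rho=1/2$ if $\sigma=1$, and $\rho=\frac12(k+1)^{-1/6}$ otherwise.

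**Claim 2.** *For all $n\in\mathcal H_1$ and $z\in\mathcal H$,*

$$\sigma(1-\sigma^2)^2\langle n,Fz\rangle^2\le4\|n\|\big(\|F^*n\|\|z\|^2-\sigma\|n\|\|Fz\|^2\big).\tag{4.1}$$

By homogeneity, let $\|n\|=1$, and put $\chi=\|F^*n\|$. The operators $A=I-F^*F$ and $B=FF^*-\sigma^2I$ lie between $0$ and $I$, and

$$(1-\sigma^2)F^*n=AF^*n+F^*Bn.$$

We have $\langle AF^*n,z\rangle^2\le\langle Az,z\rangle$ and $\|F^*Bn\|^2\le\langle Bn,n\rangle\le2(\chi-\sigma)$. Therefore

$$(1-\sigma^2)^2\langle n,Fz\rangle^2\le2\langle Az,z\rangle+4(\chi-\sigma)\|z\|^2\le\frac4\sigma\big(\chi\|z\|^2-\sigma\|Fz\|^2\big).$$

**Claim 3.** *If $\sigma<1$, then (EB) holds on $\mathcal P$ with $p=4$ and with $c$ depending only on $\sigma,\kappa_0,M$.*

We may suppose that $0<\Phi(x)\le1$. Take $\lambda,\xi,\zeta,z$ from the proof of Lemma 3.3, so that $\zeta=\xi_0+F^*\xi_1$. If $\|\zeta\|\ge\sigma/(2M)$, then (3.6) gives $\Phi(x)\ge\sigma d/(4M)$, which suffices because $d\le2$. Otherwise,

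$$\frac\sigma M\le\sigma\|\xi_0\|+\sigma\|\xi_1\|\le2\|\xi_0\|+\|\zeta\|$$

shows that $\lambda_0\ge\|\xi_0\|/M\ge\sigma/(4M^2)$.

By (3.6) and (3.7),

$$\|F^*\xi_1\|\|z\|^2-\sigma\|\xi_1\|\|Fz\|^2\le\frac{8\Phi(x)}{\kappa_0}+\|\zeta\|\|z\|^2=O(\Phi(x)).$$

Thus (4.1) gives $|\langle\xi_1,Fz\rangle|=O(\Phi(x)^{1/2})$. Since $h_0(y)>0\ge h_0(y+z)$, the subgradient inequality for $h_0$ gives

$$\frac{\lambda_0\kappa_0}2\|z\|^2\le-\langle\xi_0,z\rangle=\langle\xi_1,Fz\rangle-\langle\zeta,z\rangle=O(\Phi(x)^{1/2}).$$

As $d\le2\|z\|$, the claim follows.

The upper bounds now follow from Theorem 3.2. □

## 5. Examples

**Example 5.1.** By Corollary 4.1, identity operators allow at most one negative curvature when $\delta\ge0$. Other operators allow any number.

Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_N$, with infinite-dimensional summands, and let $\mathcal F_j$ be the coordinate maps. Then (W) holds. Let $\kappa_1=\dots=\kappa_N=-\kappa<0$. In (1.3) we have $\|\xi_0\|\ge\max_{j\ge1}\|\xi_j\|$ and $\sum_{j\ge1}\|\mathcal F_jv\|^2=1$. Hence

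$$\langle T(|\xi|)v,v\rangle\ge(\kappa_0-\kappa)\|\xi_0\|,$$

with equality when $\xi_0$ and $v$ lie in the same summand. So $\delta\ge0$ exactly when $\kappa_0\ge\kappa$. One strongly convex input constraint can therefore offset $N$ nonconvex output constraints, with a threshold independent of $N$.

**Example 5.2.** The inequality $\tau+\nu\Lambda<1$ in Theorem 3.1 cannot be weakened to $\tau+\nu\Lambda\le1$.

Let $N=1$, $\mathcal F_1=I$ and $h_0=-h_1=\frac12(\|\cdot\|^2-1)$, with $\kappa_0=1$ and $\kappa_1=-1$. Then (A1) and (A2) hold, $\delta=0$, $\nu=1$, and $\Omega$ is the unit sphere. For $f=\tau I$ with $0<\tau<1$, we have $\Lambda=1-\tau$. Every point of $\Omega$ solves (1.2), so uniqueness fails.

## 6. Conclusion

The convexity assumed in ball-relaxed methods for the SFPMOS can be replaced by the joint condition $\delta\ge0$. On the class $\mathcal P$, for operators satisfying (W), this condition is necessary and sufficient for a uniform rate, and the optimal order is $1/k$ whenever $\delta>0$. At $\delta=0$ we found the exact order for the two families in Section 4, where both $k^{-1/2}$ and $k^{-2/3}$ occur. For general operators at $\delta=0$ we proved only the upper bound $O(k^{-1/2})$. The constant $1/100$ in the definition of $\mathcal P$ has not been optimized.
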